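# Exact Proximal Operators of Sorted Penalties with an Arbitrary Concave Profile

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sorted nonconvex penalties combine the clustering effect of SLOPE with reduced shrinkage. Evaluating their proximal operator is a nonconvex isotonic problem, on which pooling algorithms can miss the global minimum. We solve this problem exactly for $\Psi(x)=\sum_{i=1}^p\lambda_i\psi(|x_{(i)}|)$, for every concave $\psi\ge0$ vanishing at zero, all non-increasing non-negative weights and every stepsize. Our deterministic algorithm solves $O(p\log p)$ scalar proximal problems, each restricted to an interval, and performs $O(p\log^2p)$ further operations in exact real arithmetic. These bounds do not depend on $\psi$, although the scalar problems may have arbitrarily many local minimizers. When only values of $\psi$ are available, we minimize the proximal objective at $y$ to within $\varepsilon\|y\|^2$ in time $p+\varepsilon^{-1/2}$ up to logarithmic factors. Up to those factors, this is optimal for deterministic algorithms. Finally, for general sorted families $\psi(\cdot\,;\lambda_i)$, we show that no deterministic algorithm can succeed with a bounded number of scalar problems, even when $p=2$.

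## I. Introduction

A structured vector is often estimated by solving
$$\min_{x\in\mathbb R^p}\ g(x)+\Psi(x),$$
where $g$ measures the fit to the data and $\Psi$ encodes the structure. For sparse vectors with repeated magnitudes, the usual penalty is the sorted $\ell_1$ norm, known as SLOPE or OWL [2], [3]. Its proximal operator costs one sort and one run of the Pool Adjacent Violators (PAV) algorithm [4]. Because SLOPE shrinks large coefficients, Feng and Zhang [5] introduced concave versions of it. We study
$$\Psi(x)=\sum_{i=1}^p\lambda_i\,\psi(|x_{(i)}|),\qquad \lambda_1\ge\dots\ge\lambda_p\ge0, \tag{1}$$
where $|x_{(1)}|\ge\dots\ge|x_{(p)}|$ and the *profile* $\psi$ is concave.

Gagneux, Massias and Soubies [1] asked how to compute the proximal operator of such penalties. They show that PAV is exact for weakly convex penalties and small stepsizes. Outside this regime, they assume that $\psi''$ increases to zero, so that each scalar objective has at most one positive local minimizer. They prove that PAV then reaches a local minimizer, and they give necessary conditions for global optimality under a restriction on the weights. Their refinement D-PAV found the optimum in all their experiments, but it can fail (Example II.2).

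Other work on nonconvex isotonic problems follows three lines.

- Yu and Xing [6] identify when a generalized PAV is correct. A related condition for ironing in mechanism design is given in [7].
- Cui et al. [8] solve a chain problem from prospect theory globally by dynamic programming, under sign conditions on the derivatives up to order three. Their faster PAV variant is guaranteed to reach a stationary point.
- Bach [9] and Lim [10] treat general losses by discretization. On a grid of $s$ points, the standard dynamic program takes order $ps$ operations.

To our knowledge, no earlier exact method for (1) has a complexity bound independent of the shape of $\psi$. We obtain a near-linear one by making no use of the shape of the scalar objectives. The only property needed is that the *difference* of two consecutive ones is concave.

**Contributions and Outline.** Section II states the hypotheses and the computational model.

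In Section III, we **characterize the greatest global minimizer**. It is the greatest vector that cannot be improved by capping one of its suffixes (Theorem III.1). This gives an exact recursion of quadratic cost.

In Section IV, we give an **exact near-linear algorithm** (Theorem IV.1 and Corollary IV.1). It covers the whole nonconvex class of [1, Hyp. IV.1], as well as capped-$\ell_1$, SCAD and all other concave profiles. It also allows an additional separable penalty and constraints on the magnitudes.

In Section V, we **remove the scalar oracle** for tabulated and piecewise linear profiles, and for profiles known only through their values. We also show that the concavity of the differences cannot simply be dropped.

## II. Background on the Proximal Problem

### A. Basic Properties

We allow a somewhat larger class than (1).

**Hypothesis A.** The penalty is
$$\Psi(x)=\sum_{i=1}^p\lambda_i\psi(|x_{(i)}|)+\sum_{i=1}^p\varphi(|x_i|)$$
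if every $|x_i|$ belongs to $Z$, and $+\infty$ otherwise. Here:

1. $\lambda_1\ge\dots\ge\lambda_p\ge0$;
2. $\psi:\mathbb R_+\to\mathbb R_+$ is concave and $\psi(0)=0$;
3. $\varphi:\mathbb R_+\to\mathbb R_+$ is lower semicontinuous (l.s.c.), and $Z\subset\mathbb R_+$ is closed and non-empty.

Such a $\psi$ is non-decreasing and l.s.c. The penalty (1) corresponds to $\varphi=0$ and $Z=\mathbb R_+$. A stepsize can be absorbed into the weights and $\varphi$, so we seek an element of
$$\operatorname{prox}_\Psi(y)=\arg\min_x\ \tfrac12\|x-y\|^2+\Psi(x).$$

The penalty is invariant under signed permutations. Giving $x$ the signs of $y$ and the same ordering of magnitudes therefore does not increase the objective. As in [1, Sec. II], we may assume $y_1\ge\dots\ge y_p\ge0$ and solve
$$\min\Big\{\sum_{i=1}^pF_i(x_i)\ :\ x_1\ge\dots\ge x_p,\ x_i\in Z\Big\}, \tag{P}$$
where
$$F_i(z)=\tfrac12z^2-y_iz+\lambda_i\psi(z)+\varphi(z). \tag{2}$$

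Sections III and IV use only the following consequence of (2).

**Hypothesis B (Ordered curvature).** The set $Z\subset\mathbb R_+$ is closed and non-empty. Each $F_i:Z\to\mathbb R$ is l.s.c. with bounded sublevel sets. Each $F_i-F_{i+1}$ is the restriction of a concave function on $\mathbb R_+$.

A *block* is a non-empty set $B=[q:r]=\{q,\dots,r\}$. We write $F_B=F_{q:r}=\sum_{i\in B}F_i$ and $\bar F_B=F_B/|B|$. Averaging $F_i-F_j$ over $i\in A$ and $j\in B$ shows that
$$\bar F_A-\bar F_B\ \text{ is concave whenever } \max A<\min B. \tag{3}$$

### B. The Scalar Oracle

**Definition II.1.** An *oracle call* takes a block $B$ and a closed interval $I$ meeting $Z$. It returns the minimum of $F_B$ on $Z\cap I$ and the largest point attaining it.

Under Hypothesis A, this is the scalar proximal problem
$$\min_{z\in Z\cap I}\ \tfrac12(z-\bar y_B)^2+\bar\lambda_B\psi(z)+\varphi(z), \tag{4}$$
where bars denote averages over $B$. Arithmetic operations and comparisons on real numbers are exact and have unit cost.

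**Example II.1.** Take $\varphi=0$ and $Z=\mathbb R_+$. For $\ell_q$ and log-sum, (4) compares the endpoints of $I$ with the local minimizer $\rho^+$ already used in [1]. For capped-$\ell_1$ or a SCAD profile, it compares a bounded number of explicit points.

In general, the scalar objective can have any smooth shape. Let $G$ be $C^2$ on $[0,1]$ with $G(0)=0$. For small $\delta>0$, the profile $2z-z^2/2+\delta G(z)$, continued by its tangent at $1$, satisfies Hypothesis A. With $y_i=2$ and $\lambda_i=1$, it gives $F_i=\delta G$ on $[0,1]$.

**Example II.2 (Failure of D-PAV).** Take $\psi(z)=\sqrt z$, $p=14$, $\lambda=(96,0,\dots,0)$ and $y=(25,4,\dots,4)$. The positive local minimizer of $F_1$ is $9$, with $F_1(9)=103.5$. Every other $F_i$ attains its minimum $-8$ at $4$.

D-PAV compares the PAV solutions of the prefixes, padded with zeros. The prefix of length $k$ yields $(9,4,\dots,4)$, of cost $103.5-8(k-1)\ge-1/2$. However, $(4,\dots,4)\in\mathbb R^{14}$ costs $100-104=-4$. These weights lie outside the additional condition [1, Hyp. IV.2] used to motivate D-PAV.

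## III. Structure of the Global Minimizer

Throughout Sections III and IV we assume Hypothesis B. Fix a pair $Q=(b,u)$, made of a last index $b\le p$ and a *floor* $u\in Z$, and put $Z_u=Z\cap[u,\infty)$. Problem (P) corresponds to $Q=(p,\min Z)$.

A vector indexed by $[k:b]$ is *feasible* if it is non-increasing with entries in $Z_u$. The cost $F(x)$ of any vector is the sum of $F_i(x_i)$ over its indices. A *cluster* is a maximal block on which the vector is constant, and its first index is a *head*. We denote by $h(x)$ the number of clusters.

Entrywise maxima and minima preserve feasibility, and
$$F(x\vee w)+F(x\wedge w)=F(x)+F(w). \tag{5}$$
The minimizers on $[k:b]$ thus form a non-empty compact set closed under $\vee$, as in the lattice theory of Topkis [11]. Its element of largest sum is the *greatest minimizer*, denoted $x^k$. The vector $x^{b+1}$ is empty.

### A. A Raising Inequality

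**Lemma III.1.** Let $s$ be a head of $x^k$ and let $t=x^k_s$. Every feasible $w$ on $[s:b]$ with $w\ge t$ and $w_s>t$ satisfies
$$F(w)>F_{s:b}(t).$$

Optimality alone does not give this: $w$ may exceed $x^k_{s-1}$, and it is compared with a constant vector rather than with $x^k$.

*Proof.* Let $B_1,\dots,B_h$ be the clusters of $x^k$, with values $t_1>\dots>t_h$.

*Step 1.* We show that, for every initial segment $A$ of $B_{r+1}\cup\dots\cup B_h$,
$$\bar F_{B_r}-\bar F_A\ \text{ is non-increasing on } Z\cap[t_r,\infty). \tag{6}$$

Suppose first that $A\subset B_{r+1}$. Lowering $B_r$ to $t_{r+1}$ is feasible, and so is raising $A$ to $t_r$. Hence $D=\bar F_{B_r}-\bar F_A$ satisfies $D(t_r)\le D(t_{r+1})$. Since $D$ is concave by (3), it is non-increasing beyond $t_r$.

By telescoping, $\bar F_{B_r}-\bar F_{A'}$ is non-increasing beyond $t_r$ whenever $A'$ is an initial segment of any later cluster. In the general case, $\bar F_A$ is a convex combination of such $\bar F_{A'}$. This proves (6).

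*Step 2.* Let $l=\max B_r$ and let $w\ge t_r$ be feasible on $[l+1:b]$. Put $w_{b+1}=t_r$. Summation by parts and (6) give
$$\begin{aligned}
\sum_{i=l+1}^b\big(F_i(w_i)-F_i(t_r)\big)
&=\sum_{j=l+1}^b\big(F_{l+1:j}(w_j)-F_{l+1:j}(w_{j+1})\big)\\
&\ge\sum_{j=l+1}^b(j-l)\big(\bar F_{B_r}(w_j)-\bar F_{B_r}(w_{j+1})\big)\\
&=\sum_{i=l+1}^b\big(\bar F_{B_r}(w_i)-\bar F_{B_r}(t_r)\big).
\end{aligned}\tag{7}$$

*Step 3.* Consider two assertions.

- $(E_r)$: every non-increasing $w\ge t_r$ on $B_r$, with entries in $Z$ and not identically $t_r$, has $F(w)>F_{B_r}(t_r)$.
- $(T_r)$: the left side of (7) is always non-negative.

Assertion $(E_1)$ holds because $x^k$ is the greatest minimizer. Applied to constant vectors, $(E_r)$ makes each term in the last line of (7) non-negative. Thus $(E_r)$ implies $(T_r)$.

Now assume $(T_{r-1})$ and take $w$ as in $(E_r)$. By (5),
$$F(w)-F_{B_r}(t_r)=\big[F(w\wedge t_{r-1})-F_{B_r}(t_r)\big]+\big[F(w\vee t_{r-1})-F_{B_r}(t_{r-1})\big].$$
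Substituting $w\wedge t_{r-1}$ for the entries of $x^k$ on $B_r$ gives a feasible vector that is not below $x^k$. The first bracket is therefore positive. The second is non-negative by $(T_{r-1})$, applied to $w\vee t_{r-1}$ followed by the constant $t_{r-1}$. This proves $(E_r)$.

Both assertions hold for all $r$ by induction. Adding them for the cluster with head $s$ proves the lemma. ∎

### B. Stable Vectors

**Definition III.1.** To *cap* a feasible vector $x$ at $(j,z)$, with $z\in Z_u$, is to replace $x_i$ by $x_i\wedge z$ for all $i\ge j$. The vector is *stable at $j$* if no such cap decreases its cost. It is *stable* if this holds at every index.

Caps preserve feasibility, so minimizers are stable. Every suffix of a stable vector is also stable.

**Theorem III.1 (Characterization of the greatest minimizer).** Under Hypothesis B, the following hold.

(i) Let $s$ be a head of $x^k$. If $w$ is feasible on $[s:b]$ and stable at all heads of $x^k$ in $[s:b]$, then $w\le x^k$ on $[s:b]$. In particular, $x^k$ is the greatest stable vector on $[k:b]$.

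(ii) Let $z_k$ be the largest minimizer on $Z_u$ of $z\mapsto F_k(z)+F(x^{k+1}\wedge z)$. Then
$$x^k=(z_k,\ x^{k+1}\wedge z_k). \tag{8}$$

*Proof.* (i) Suppose otherwise. Let $j\ge s$ be the first index with $w_j>x^k_j$, and put $t=x^k_j$. Then $j$ is a head of $x^k$, since otherwise $j>s$ and $w_{j-1}\ge w_j>x^k_{j-1}$. Apply Lemma III.1 to $w\vee t$ on $[j:b]$. With (5), this gives
$$\sum_{i=j}^b\big(F_i(w_i)-F_i(w_i\wedge t)\big)=\sum_{i=j}^b\big(F_i(w_i\vee t)-F_i(t)\big)>0,$$
which contradicts stability at $j$.

(ii) Let $[k:l]$ be the first cluster of $x^k$, with value $z$. The restriction of $x^k$ to $[k+1:b]$ is stable, so it lies below $x^{k+1}$ by (i). The restriction of $x^{k+1}$ to $[l+1:b]$ is stable, so it lies below $x^k$, again by (i). Together these give $x^k=(z,x^{k+1}\wedge z)$. Every vector of this form with $z\in Z_u$ is feasible, and $x^k$ is the greatest minimizer. Hence $z=z_k$. ∎

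We call the computation of $x^k$ from $x^{k+1}$ a *full step*. The cluster values of $x^{k+1}$ cut $[u,\infty)$ into at most $h(x^{k+1})+1$ closed intervals. On each, the function in (ii) is some $F_{k:l}$ plus a constant. A full step therefore takes at most $h(x^{k+1})+1$ oracle calls, and (P) can be solved with $O(p^2)$ calls.

## IV. A Near-Linear Algorithm

In the convex case, a step can stop at the first cluster that it does not absorb. Here the best value of $z$ may lie far down the list of clusters. We avoid scanning the whole list at each step by inserting indices on a truncated problem and checking the result afterwards.

### A. Testing Stability

Testing stability directly involves quadratically many pairs of an index and an interval. Only linearly many need the oracle. We select them with a moving convex hull, whose updates are scheduled as in kinetic data structures [12].

**Proposition IV.1.** Let $x$ be feasible, and let $S$ be a set of $n$ of its indices containing all its heads. Stability of $x$ at every index of $S$ can be decided with at most $2n$ oracle calls and $O(n\log(2n))$ operations and evaluations of functions $F_B$.

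*Proof.* Write $S=\{s_1<\dots<s_n\}$ and $v_r=x_{s_r}$. Put $s_{n+1}=b+1$, $v_{n+1}=u$ and
$$H_r(z)=\sum_{s_1\le i<s_r}\big(F_i(z)-F_i(x_i)\big),\qquad I_m=Z\cap[v_{m+1},v_m].$$
For $z\in I_m$, the cap at $(s_r,z)$ changes the cost by $H_{m+1}(z)-H_r(z)$ if $r\le m$, and has no effect if $r>m$. Caps above $v_1$ have no effect either. We must therefore decide whether
$$H_r\le H_{m+1}\ \text{ on } I_m \tag{9}$$
for all $r\le m\le n$. One oracle call on $[s_r:s_{m+1}-1]$ checks one pair $(r,m)$.

For $r<r'<r''$, define the *bend*
$$\beta(z)=\frac{H_{r'}(z)-H_r(z)}{s_{r'}-s_r}-\frac{H_{r''}(z)-H_{r'}(z)}{s_{r''}-s_{r'}}.$$
It is concave in $z$ by (3). If $\beta(z)<0$, then $H_{r'}(z)<\max(H_r(z),H_{r''}(z))$.

Call an increasing list of indices *concave at $z$* if its consecutive triples have non-negative bends at $z$. This means that the polygonal line through its points $(s_r,H_r(z))$ is concave, so the property passes to sublists.

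We run stages $m=1,\dots,n$. At the start of stage $m$, we hold a list $L\subset[1:m+1]$ that contains $1$ and $m+1$ and satisfies:

- (a) $L$ is concave at $v_m$;
- (b) for each $z\in Z$ with $z\le v_m$, the maximum $\max_{r\le m+1}H_r(z)$ is attained in $L$.

Initially $L=(1,2)$. Stage $m$ consists of three operations.

1. While some consecutive triple has a negative bend at $v_{m+1}$, delete its middle element. Call the resulting list $L'$.
2. Check (9) for each $r$ just deleted and for the second-to-last element of $L'$. Reject if a check fails.
3. If $m<n$, append $m+2$ to $L'$.

A rejection is clearly correct. Suppose that the checks succeed. The list $L'$ is concave at both $v_m$ and $v_{m+1}$. Since bends are concave in $z$, it is concave throughout $I_m$. Its last slope is non-negative on $I_m$, so all its slopes are. Thus (9) holds for every $r\in L'$, hence for every $r\in L$, and by (b) for every $r\le m$.

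It remains to verify the invariants. A triple that causes a deletion has $\beta(v_m)\ge0>\beta(v_{m+1})$. By concavity, $\beta(z)<0$ for all $z\le v_{m+1}$, so (b) is preserved. At $z=v_{m+1}$, the appended slope is zero and the preceding one is non-negative. So (a) is preserved too.

There are at most $n$ deletions and $n$ stages, hence at most $2n$ oracle calls.

To implement operation 1, consider a triple that becomes consecutive during or just before stage $m$. Its bend is non-negative at $v_m$. The stages $m'\ge m$ with $\beta(v_{m'+1})<0$ therefore form a final segment. We find the first one, if any, by bisection and file the triple under it. Each stage processes its file and skips triples that are no longer consecutive. At most $3n$ triples are created, which gives the operation count. ∎

### B. Truncated Problems

Suppose that $x^k$ has more than $W\ge1$ clusters. Let $b'$ be the last index of the $W$-th cluster and $u'$ its value. We call $Q'=(b',u')$ the *window of size $W$*.

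For $j\le k$, let $\tilde x^j$ be the greatest minimizer for $Q'$ on $[j:b']$, followed by $x^k_{b'+1},\dots,x^k_b$. This vector is feasible for $Q$. The symbols $x^j$ and $z_j$ still refer to $Q$. Let $S_j$ consist of $[j:k-1]$ and the heads of $x^k$.

**Lemma IV.1.** The set $S_j$ contains all heads of $\tilde x^j$, and the following are equivalent:

1. $\tilde x^j=x^j$;
2. $z_i\ge u'$ for all $i\in[j:k-1]$;
3. $\tilde x^j$ is stable for $Q$ at every index of $S_j$.

*Proof.* We first show that $x^j\le\tilde x^j$. By (8), $x^j\le x^k$ on $[k:b]$. So $w=x^j\vee\tilde x^j$ agrees with $\tilde x^j$ after $b'$. By (5) and the optimality of $x^j$, we have $F(w)\le F(\tilde x^j)$. The restriction of $w$ to $[j:b']$ is then a minimizer for $Q'$, which gives $w\le\tilde x^j$.

By (8), $x^j_{b'}=\min(z_j,\dots,z_{k-1},u')$, so 1 implies 2. Conversely, under 2, the vector $x^j$ is feasible for $Q'$ up to $b'$ and agrees with $x^k$ afterwards. Hence $F(\tilde x^j)\le F(x^j)$. So $\tilde x^j$ is a minimizer for $Q$ and lies below $x^j$, which proves 1. In particular, $\tilde x^k=x^k$.

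Applying (8) to $Q$ and to $Q'$ now shows that the heads of $x^j$ and of $\tilde x^j$ lie in $S_j$. Under 3, Theorem III.1(i) gives $\tilde x^j\le x^j$, and hence 1. Finally, 1 implies 3 because minimizers are stable. ∎

We say that $j$ *passes* if these conditions hold, and *fails* otherwise. Proposition IV.1 decides which is the case. By condition 2, the largest failing index can be found by bisection.

### C. The Algorithm

Computing a batch of tentative values and then checking it is an idea from Wilber's least-weight subsequence algorithm [13]. In our setting, a failed check is paid for by the clusters that it merges. To account for this, define the *progress* from $k\ge2$ to $j\le k$ by
$$\pi(k,j)=2(k-j)+h(x^k)-h(x^j)\quad(j\ge2),\qquad \pi(k,1)=+\infty.$$

It has three properties.

- (P1) It is additive, and each step contributes at least $1$, since (8) creates at most one cluster.
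- (P2) If $j$ passes, then $\pi(k,j)$ is the same for $Q$ and $Q'$, since the clusters after $b'$ are unchanged.
- (P3) If $j$ is the largest failing index, then $\pi(k,j)>W$. Indeed $z_j<u'$, so $x^j$ is constant on $[j:b']$ and $h(x^j)\le h(x^k)-W+1$.

**Algorithm 1: Advance$(N,Q,k)$.** The input is a power of two $N$, an index $k\ge2$, and the vector $x^k$ for $Q$, with $h(x^k)\le8N$.

1. If $N=1$, perform one full step and return $k-1$.
2. Set $k_0\leftarrow k$. While $\pi(k_0,k)<N$, perform the following *round*.
   - If $h(x^k)\le4N$, set $k\leftarrow$ Advance$(N/2,Q,k)$.
   - Otherwise, form the window $Q'$ of size $4N$, set $j\leftarrow$ Advance$(N/2,Q',k)$, and test $j$.
     - If $j$ passes, accept $\tilde x^{k-1},\dots,\tilde x^j$ and set $k\leftarrow j$.
     - If $j$ fails, find the largest failing index $j^*$ by bisection. Accept $\tilde x^{k-1},\dots,\tilde x^{j^*+1}$, compute $x^{j^*}$ by a full step for $Q$, and set $k\leftarrow j^*$.
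3. Return $k$.

Vectors are stored as linked lists of clusters. By (8), each new vector needs only one new cell pointing into the previous list. All intermediate vectors therefore remain available, and a window is the same list read up to $b'$.

**Theorem IV.1 (Exactness and complexity).** Assume Hypothesis B, and let $N$ be the smallest power of two with $N\ge2p$. Then Advance$(N,(p,\min Z),p+1)$ computes the greatest global minimizer of (P). It uses at most $576\,p\log_2(8p)$ oracle calls, and $O(p\log^2(2p))$ operations and evaluations of functions $F_B$.

*Proof.* Consider a call with an arbitrary parameter $N$, and put $\ell=\log_2(2N)$. We show by induction on $N$ that it inserts at most $N$ indices, computes all the corresponding vectors exactly, makes progress $\pi\ge N$, and uses at most
$$36\,\ell\,\min(\pi,4N) \tag{10}$$
oracle calls. For $N=1$, there are at most $9$ calls and $\pi\ge1$.

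Let $N\ge2$. Each recursive call receives at most $4N=8(N/2)$ clusters, as required. Exactness follows from the induction hypothesis and Lemma IV.1. By (P2) and (P3), each round makes progress at least $N/2$. There are thus at most two rounds, and at most $N$ insertions.

It follows that all lists and all sets $S_j$ have size at most $9N$. Each test and each full step then costs at most $18N$ oracle calls.

*Case 1: no test fails.* Let $\pi_r$ be the progress of round $r$. The recursive calls cost at most
$$36(\ell-1)\sum_r\min(\pi_r,2N)\le36(\ell-1)\min(\pi,4N).$$
The tests add at most $36N\le36\min(\pi,4N)$. This proves (10).

*Case 2: a test fails.* By (P3), this happens in the last round and $\pi>4N$. An earlier round, if any, made progress less than $N$. The recursive calls therefore cost at most $36(\ell-1)(N+2N)$. In addition, there are at most two initial tests, $\ell-2$ bisection tests and one full step. The total is at most
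$$108(\ell-1)N+18(\ell+1)N\le144\,\ell N,$$
which is (10).

For the initial call, any finite progress is less than $2p\le N$. The call must therefore reach index $1$. Since $N<4p$, (10) gives the stated number of oracle calls.

Each test, full step or list traversal at level $N$ takes $O(N\log(2p))$ other operations. The same induction, with this quantity in place of $18N$, bounds their total. ∎

**Corollary IV.1.** Under Hypothesis A, for every $y\in\mathbb R^p$ and every stepsize, an element of the proximal operator is computed exactly with

- $O(p\log(2p))$ scalar problems (4) and evaluations of $\psi$ and $\varphi$;
- $O(p\log^2(2p))$ further operations.

The constants are absolute.

*Proof.* Sort $|y|$, apply Theorem IV.1 to (2), and restore the order and signs. The algorithm evaluates $F_B$ only at $\min Z$ and at points returned by the oracle. Once $\psi$ and $\varphi$ are stored at these points, each evaluation takes $O(1)$ operations from the prefix sums of $y$ and $\lambda$. ∎

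**Remark IV.1.** Hypothesis B also covers sorted MCP in its usual parametrization, where $\psi'(z;\lambda)=(\lambda-z/\gamma)_+$. Indeed, $\psi'(\cdot\,;\lambda_i)-\psi'(\cdot\,;\lambda_{i+1})$ is non-increasing. For SCAD, it covers multiples of one fixed profile, but not the parametrization whose knots move with $\lambda_i$.

## V. Removing the Oracle, and a Limit of the Reduction

### A. Tabulated and Black-Box Profiles

For general profiles, a geometric data structure can play the role of the oracle. The dimension and the size of the description of $\psi$ then add, whereas they multiply in the grid dynamic program.

**Theorem V.1.** Assume Hypothesis A with $\varphi=0$.

(i) Suppose that $Z$ consists of $s$ points at which $\psi$ is given, or that $Z=\mathbb R_+$ and $\psi$ is continuous and piecewise linear with $s$ given pieces. Then an element of $\operatorname{prox}_\Psi(y)$ is computed exactly in $O((p+s)\log^3(p+s))$ operations.

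(ii) Suppose that $Z=\mathbb R_+$ and that $\psi$ is accessible only through its values. For $\varepsilon\in(0,1]$, the proximal objective can be minimized to within $\varepsilon\|y\|^2$ with $O(\varepsilon^{-1/2}\log(2p))$ evaluations of $\psi$ and $O((p+\varepsilon^{-1/2})\log^4(2p/\varepsilon))$ operations.

(iii) For every $p$, a deterministic algorithm with the accuracy guarantee of (ii) needs at least $(8\varepsilon)^{-1/2}-2$ evaluations in the worst case.

The proof is in Appendix A. Since writing the output takes $p$ operations, (ii) is optimal up to logarithmic factors.

### B. General Sorted Families

The general framework of [1, Hyp. II.1] allows penalties $\sum_i\psi_i(|x_{(i)}|)$ with $\psi_i=\psi(\cdot\,;\lambda_i)$. The $\psi_i$ are concave, non-decreasing and continuously differentiable on $(0,\infty)$, vanish continuously at zero, and satisfy $\psi_i'\ge\psi_{i+1}'$. This orders the slopes, while Hypothesis B orders the curvatures. Ordered slopes are not enough for a reduction to scalar problems.

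**Proposition V.1.** Let $p=2$. No deterministic algorithm that accesses the penalty only through oracle calls computes a proximal point for all such pairs $\psi_1,\psi_2$ and all $y$ with a bounded number of calls.

Evaluations count here as calls on one-point intervals. The proof, in Appendix B, hides the optimum among many local minimizers of equal cost.

## VI. Conclusion

For every concave profile and all non-increasing weights, the sorted proximal problem reduces to $O(p\log p)$ scalar problems on intervals. Proximal methods can thus use these penalties with exact steps, without weak convexity or a bound on the number of scalar local minimizers.

Our bounds concern exact arithmetic. We have not optimized their constants or measured running times. We do not know whether $O(p)$ oracle calls suffice for every concave profile.

## Appendix A. Proof of Theorem V.1

*(i)* We use the following result [14]: after preprocessing $n$ points of $\mathbb R^3$ in $O(n\log n)$ time, any linear form can be minimized over them in $O(\log n)$ time. Given a sequence of $s$ points, build this structure at each node of a balanced binary tree. After $O(s\log^2(2s))$ preprocessing, a linear form can be minimized over any range of consecutive points in $O(\log^2(2s))$ time.

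Write $a=\bar y_B$ and $\mu=\bar\lambda_B$. For finite $Z$, problem (4) minimizes the form $(1,-a,\mu)$ over a range of the points $(z^2/2,z,\psi(z))$.

Now let $\psi(z)=\min_j(\alpha_jz+c_j)$ with decreasing slopes $\alpha_j$. The case $\mu=0$ is immediate, so assume $\mu>0$. The objective of (4) is a minimum of $s$ strictly convex quadratics. Each minimizer is an endpoint of $I$ or the vertex $a-\mu\alpha_j$ of a quadratic attaining the minimum. The indices $j$ whose vertex lies in $I$ form a range. The value of the $j$-th quadratic at its vertex is
$$\mu\,(a\alpha_j+c_j-\mu\alpha_j^2/2),$$
which is linear in $(\alpha_j,c_j,\alpha_j^2)$. One range query and a comparison with the endpoints therefore solve (4).

In both cases, a positive infinitesimal perturbation of $a$ selects the largest minimizer. Corollary IV.1 gives the bound.

*(ii)* Assume $y\ne0$ and put $\sigma=\|y\|/\sqrt p$. Define
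$$\zeta_0=0,\qquad \zeta_{n+1}=\zeta_n+\sqrt\varepsilon\,\max(\zeta_n,\sigma),$$
and stop at the first point above $y_1$. This grid has $O(\varepsilon^{-1/2}\log(2p))$ points. We solve the problem restricted to it by (i).

Let $x$ minimize the unrestricted problem (P). Capping at $y_1$ shows that $x_1\le y_1$, and comparison with $0$ shows that $\|x\|\le2\|y\|$.

Round all entries with one uniform variable $U\in[0,1]$, as in the common-threshold coupling of [9]. For $x_i\in[\zeta_n,\zeta_{n+1})$, set $X_i=\zeta_{n+1}$ if $U<(x_i-\zeta_n)/(\zeta_{n+1}-\zeta_n)$, and $X_i=\zeta_n$ otherwise. Then $X$ is non-increasing, $\mathbb EX_i=x_i$ and $\operatorname{Var}X_i\le\varepsilon(x_i^2+\sigma^2)/4$.

By Jensen's inequality, $\mathbb E\psi(X_i)\le\psi(x_i)$. The expected increase of the objective is thus at most
$$\tfrac12\sum_i\operatorname{Var}X_i\le\tfrac58\,\varepsilon\|y\|^2.$$
The optimum on the grid does at least as well.

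*(iii)* Take $y=\lambda=(1,0,\dots,0)$. Let $\psi(z)=z-z^2/2$ on $[0,1]$ and $\psi(z)=1/2$ beyond. Then $\frac12(z-1)^2+\psi(|z|)\ge1/2$ for all real $z$, with equality on $[0,1]$.

Suppose that the algorithm makes $n$ evaluations and returns $\hat x$. Some open subinterval of $[0,1]$, of length $d\ge1/(n+2)$, contains neither a query point nor $|\hat x_1|$. Replace $\psi$ by its chord on this subinterval. The new profile satisfies Hypothesis A and gives the same answers, hence the same output.

The objective at $\hat x$ is still at least $1/2$, while the minimum is now at most $1/2-d^2/8$. Hence $d^2\le8\varepsilon$. ∎

## Appendix B. Proof of Proposition V.1

Suppose that $n$ calls always suffice. Put $M=2n+3$ and $L=2M+1$. For $0\le j\le M$, set
$$G_1(2j)=2j+2,\quad G_1(2j+1)=2j,\quad G_2(2j)=-2j,\quad G_2(2j+1)=4-2j.$$
Interpolate between consecutive integers by
$$G_i(m+\theta)=(1-\omega(\theta))\,G_i(m)+\omega(\theta)\,G_i(m+1),\qquad\omega(\theta)=3\theta^2-2\theta^3.$$
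This is the *base instance*. For $1\le j\le M-1$, *instance $j$* is obtained by lowering $G_1(2j+1)$ by $1$ before interpolating. It differs from the base instance only on $U_j=(2j,2j+2)$.

*The penalties.* In every instance, $G_i$ is $C^1$, with $|G_i'|\le9$ and $|G_i''|\le36$ between integers. Take $y=(L+2,L+1)$ and
$$\psi_i(z)=y_iz-\tfrac12z^2+\tfrac1{36}\big(G_i(z)-G_i(0)\big)\quad\text{on }[0,L],$$
continued by its tangent at $L$. These functions are $C^1$, concave and increasing, vanish at $0$, and satisfy $\psi_1'\ge\psi_2'$. Up to a constant, $F_i$ equals $G_i/36$ on $[0,L]$, and it increases beyond $L$. So all minimizers lie in $[0,L]^2$.

*The minimizers.* In the base instance, $G_1(x_1)+G_2(x_2)\ge0$ for integers $x_1\ge x_2$. The same holds for real $x_1\ge x_2$. To see this, round both entries with one uniform variable, sending $m+\theta$ to $m+1$ with probability $\omega(\theta)$, and take expectations. In instance $j$, the point $(2j+1,2j)$ has value $-1$. Every minimizer of instance $j$ therefore has $x_1\in U_j$.

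*The queries.* Consider a query interval that meets $U_j$ and has left endpoint at most $2j-1$. It contains $2j-1$ and $2j$. In both the base instance and instance $j$, we have on $U_j$
$$G_1\ge2j-1>G_1(2j-1),\qquad G_1+G_2>2=(G_1+G_2)(2j).$$
Since $G_2$ is unchanged, the answer is the same in both instances, whichever block is queried. A call can thus distinguish them only if its left endpoint lies in $(2j-1,2j+2)$. This holds for at most two values of $j$.

Run the algorithm on the base instance. At least $M-1-2n=2$ of the other instances give the same answers, hence the same output. Their sets of minimizers are disjoint, a contradiction. ∎
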